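# GLOBALLY CONVERGENT FACTORIZED BFGS METHODS FOR ANALYTIC NONLINEAR LEAST SQUARES PROBLEMS

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Let $f=(f^{(1)},\dots,f^{(m)})^T$ be a vector of residuals in $n\le m$ variables, with Jacobian matrix $J$. This paper deals with the problem

$$\text{minimize } F(x)=\tfrac12\|f(x)\|^2, \tag{1.1}$$

for which

$$\nabla F=J^Tf,\qquad \nabla^2F=J^TJ+\sum_{j=1}^m f^{(j)}\nabla^2f^{(j)}. \tag{1.2}$$

Structured quasi-Newton methods replace the sum in (1.2) by a secant approximation. The resulting matrix may be indefinite, and then it need not give a descent direction. Takahashi and Yabe [14, 17] therefore corrected the Jacobian itself by an $m\times n$ matrix $L$, and approximated $\nabla^2F$ by $(L+J)^T(L+J)$. They introduced this form with global convergence in view, but their theorems are local. The global theorems obtained since then either regularize the matrix or switch between different matrices. To our knowledge, none has been published for the factorized iteration itself, even for uniformly convex $F$.

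The difficulty is that $L+J(x)$ changes with $x$ between two updates, and one step can bring it arbitrarily close to rank deficiency. We show that for analytic residuals this happens only for a few steplengths, with a bound that is uniform over all matrices $L$. Such steplengths can be avoided by a slight random perturbation of the first trial step of Armijo's rule, or deterministically by a determinant test.

We assume that $f$ is analytic on an open convex set, that the initial level set is compact, and that the initial factor has full rank. The starting point may be far from a solution, and no rank condition is imposed on $J$. The following results hold for the BFGS-type update, with probability one when the line search is randomized.

1. If $F$ is uniformly convex and the secant vector is the gradient difference, the iterates converge to the minimizer. The update may be sized or unsized. The randomized version uses no safeguard at all (Theorem 4).
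2. Without convexity, $\liminf\|\nabla F(x_k)\|=0$, provided that the secant vector and the decrease test carry standard safeguards. The update formula and the linear system are unchanged, and there are no restarts (Theorem 4).
3. At a minimizer with positive definite Hessian, the randomized method converges R-superlinearly if the residual is nonzero or the update is unsized. This is true even when the matrices tend to singularity. When they do not, the convergence is Q-superlinear (Theorem 6).
4. At such a minimizer with zero residual, a safeguarded version that tries the unit step first and sizes selectively has Q-order at least two (Theorem 7).

Section 2 recalls the factorized update and earlier work, and Section 3 states the algorithm. Global and superlinear convergence are proved in Sections 4 and 5. Section 6 shows by examples that neither analyticity nor the factorized form can be dropped.

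Throughout, $\|\cdot\|$ is the 2-norm and $\|\cdot\|_F$ is the Frobenius norm. We write $f_k,J_k,F_k,g_k$ for the values of $f,J,F,\nabla F$ at $x_k$, and

$$s_k=x_{k+1}-x_k,\qquad y_k=g_{k+1}-g_k,\qquad \Delta_k=F_k-F_{k+1}.$$

The letters $c$ and $C$ denote positive constants that are independent of the iteration index and may change from line to line. A set of indices has *density one* if it contains $K-o(K)$ of the first $K$ indices.

## 2. Factorized Quasi-Newton Methods

The method of [14] computes the search direction from

$$B_kd_k=-g_k,\qquad B_k=R_k^TR_k,\qquad R_k=L_k+J_k. \tag{2.1}$$

After the step it forms

$$R_k^\#=\beta_kL_k+J_{k+1},\qquad B_k^\#=(R_k^\#)^TR_k^\#, \tag{2.2}$$

where $\beta_k$ is a sizing factor. Given a secant vector $z_k$ with $s_k^Tz_k>0$, the BFGS-type update is

$$L_{k+1}=\beta_kL_k+\frac{R_k^\#s_k}{s_k^TB_k^\#s_k}\left(\Big(\frac{s_k^TB_k^\#s_k}{s_k^Tz_k}\Big)^{1/2}z_k-B_k^\#s_k\right)^T. \tag{2.3}$$

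It gives

$$B_{k+1}=B_k^\#-\frac{B_k^\#s_ks_k^TB_k^\#}{s_k^TB_k^\#s_k}+\frac{z_kz_k^T}{s_k^Tz_k}. \tag{2.4}$$

If $B_k^\#$ is positive definite, then so is $B_{k+1}$, and

$$\det B_{k+1}=\frac{s_k^Tz_k}{s_k^TB_k^\#s_k}\det B_k^\#. \tag{2.5}$$

Local superlinear convergence for $\beta_k=1$ is proved in [14, 17], and related factorized families are analysed in [16, 18]. Huschens [10] and Zhang, Chen and Deng [19] obtained local quadratic convergence for zero residuals by scaling the correction with the residual norm. These results start from a good point and a good matrix.

Global convergence is known for hybrid methods that switch between Gauss–Newton and quasi-Newton matrices; see Fletcher and Xu [7], Wang, Li and Qi [15], and Zhou and Chen [20]. The closest result is that of Zhou and Zhang [21], who proved global convergence of a regularized factorized method with an Armijo-type line search. These authors do not need analytic residuals.

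For the ordinary BFGS method, Powell [13] proved global convergence on convex functions by comparing the trace and the determinant of $B_k$, and Byrd and Nocedal [2] treated backtracking line searches. We use the same two quantities. The new task is to control $\det B_k^\#/\det B_k$, which equals one in the ordinary method.

## 3. Line Searches for the Factorized Update

We fix $\sigma\in(0,1/2)$, $\eta\ge0$ and a sequence $\delta_k\in(0,1/2]$ such that

$$\delta_k\to0,\qquad \delta_{k+1}\ge\delta_k/2,\qquad \log(1/\delta_k)=o(\log k). \tag{3.1}$$

An example is $\delta_k=\delta/\log(k+2)$, where $\delta\in(0,1/2]$ may be arbitrarily small. Put $\eta_k=\eta\min(1,\|g_k\|)$.

### 3.1 The secant vector and the sizing factor

Let $\bar z_k$ be one of the two vectors considered in [14], namely

$$\bar z_k=y_k \tag{3.2}$$

or

$$\bar z_k=(J_{k+1}-J_k)^Tf_{k+1}+J_{k+1}^TJ_{k+1}s_k. \tag{3.3}$$

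For nonconvex $F$ the product $s_k^T\bar z_k$ may be negative, and even the ordinary BFGS method can fail [3]. Following the idea of Li and Fukushima [11], we set

$$z_k=\bar z_k+\max\big(0,\ \eta_k-s_k^T\bar z_k/\|s_k\|^2\big)s_k. \tag{3.4}$$

For a trial point $x$, let $\hat\beta_k(x)=f(x)^Tf_k/\|f_k\|^2$. This is the sizing factor of Bartholomew-Biggs [1]. We keep its sign; the absolute value used in [14] is discussed after Theorem 4. We take $\beta_k=\beta_k(x_{k+1})$, where the function $\beta_k(x)$ is one of the following.

- (S0) No sizing: $\beta_k(x)=1$.
- (S1) Sizing at every step: $\beta_k(x)=\hat\beta_k(x)$.
- (S2) Selective sizing: $\beta_k(x)=\hat\beta_k(x)$ if $\|\hat\beta_k(x)L_k\|\le\delta_k$, and $\beta_k(x)=1$ otherwise.

Define

$$\varphi_k(x)=\det\big[(\beta_k(x)L_k+J(x))^T(\beta_k(x)L_k+J(x))\big]. \tag{3.5}$$

Then $\varphi_k(x_k)=\det B_k$ and $\varphi_k(x_{k+1})=\det B_k^\#$.

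### 3.2 Steplength rules

The *decrease test* is

$$F(x_k+\alpha d_k)\le F_k+\sigma\alpha g_k^Td_k-\eta_k\alpha^2\|d_k\|^2. \tag{3.6}$$

A point outside the domain of $f$ fails this test. The last term is a familiar addition to Armijo's condition, and it vanishes when $\eta=0$. The *determinant test* is

$$\varphi_k(x_k+\alpha d_k)\ge\delta_k\det B_k. \tag{3.7}$$

**Rule R (randomized).** Draw $\xi_k$ uniformly from $[1-\delta_k,1]$, independently of the past. Take the first of $\xi_k,\xi_k/2,\xi_k/4,\dots$ that satisfies (3.6).

**Rule D (deterministic).** Take the first of $1,1/2,1/4,\dots$ that satisfies (3.6) and (3.7).

**Rule C (combined).** Take $\alpha=1$ if it satisfies (3.6) and (3.7). Otherwise use Rule R.

Rule R evaluates no determinant and needs one Jacobian per iteration. For $\eta=0$ it is the bisection search of [14] with a perturbed first trial step.

### 3.3 The algorithm

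Choose $x_1$, $L_1$, a secant vector, a sizing option and a steplength rule. For $k=1,2,\dots$ perform the following steps.

Step 1. If $g_k=0$, stop. Otherwise solve (2.1) for $d_k$.

Step 2. Find $\alpha_k$ by the chosen rule.

Step 3. Put $x_{k+1}=x_k+\alpha_kd_k$.

Step 4. Compute $z_k$ from (3.4) and $L_{k+1}$ from (2.3).

## 4. Global Convergence

The following assumptions are in force in Sections 4 and 5.

(A1) The map $f$ is real analytic on an open convex set $D$ containing $x_1$. The set $\{x\in D:F(x)\le F_1\}$ is compact, and $L_1+J_1$ has rank $n$.

Let $\Omega$ be the convex hull of this level set. It is a compact subset of $D$.

(A2) One of the following holds:

- (N) $\eta>0$;
- (U) $\eta=0$, $\bar z_k=y_k$, and $\nabla^2F$ is positive definite on $\Omega$.

In both cases $s_k^Tz_k>0$, and in case (U) we have $z_k=y_k$. Since $y_k=(J_{k+1}-J_k)^Tf_{k+1}+J_k^T(f_{k+1}-f_k)$, smoothness on $\Omega$ gives

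$$\|\bar z_k-y_k\|\le C\|s_k\|^2,\qquad \|z_k\|\le C\|s_k\|. \tag{4.1}$$

The first lemma is the key to the analysis. Its constants do not depend on how short the steps are. The use of the Noetherian property in its proof goes back to Bautin; see Françoise and Yomdin [8] for related inequalities.

**Lemma 1.** Let $V$ be a finite-dimensional space of real analytic functions on $D$. There are positive integers $N,\nu$ and a constant $C_0\ge1$ with the following property. Let $\varphi\in V$, $x\in\Omega$, $d\ne0$ and $\gamma\in(0,1]$. Suppose that the positive numbers $\alpha_1,\dots,\alpha_\nu$ satisfy $\alpha_{i+1}\ge(1+\gamma)\alpha_i$ and $x+\alpha_id\in\Omega$. Then

$$|\varphi(x)|\le C_0\gamma^{-N}\max_i|\varphi(x+\alpha_id)|. \tag{4.2}$$

*Proof.* Let $\psi_1,\dots,\psi_r$ be a basis of $V$, and let $\rho>0$ be at least the diameter of $\Omega$. On $\mathbb R^r\times D\times\mathbb R^n$ consider the analytic function $\Phi(a,x,v)=\sum_i a_i\psi_i(x)$ and the operator $X=v^T\nabla_x$.

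The ring of germs of real analytic functions at a point is Noetherian [12]. Hence at each point the ideals generated by $\Phi,X\Phi,\dots,X^j\Phi$ eventually stop increasing with $j$. Thus for some $j$ we have $X^{j+1}\Phi=\sum_{i\le j}u_iX^i\Phi$ on a neighborhood of the point, with analytic $u_i$. Applying $X$ repeatedly gives such a relation for every larger $j$, on the same neighborhood.

We cover the compact set $\{\|a\|=1\}\times\Omega\times\{\|v\|=\rho\}$ by finitely many compact subsets of these neighborhoods. By homogeneity in $a$, we obtain $N\ge1$ and $C_1\ge1$ such that every function $h(t)=\varphi(x+tv)$ with $\varphi\in V$ and $\|v\|=\rho$ satisfies

$$|h^{(N+1)}(t)|\le C_1M(t),\qquad M(t)=\max_{0\le i\le N}|h^{(i)}(t)|, \tag{4.3}$$

whenever $x+tv\in\Omega$.

Take $v=\rho d/\|d\|$. The given points correspond to $\nu$ nodes in an interval $(0,T]$ with $T\le1$, and (4.3) holds on $[0,T]$ by convexity. Let $\bar M$ be the maximum of $M$ on $[0,T]$. Gronwall's inequality gives $M(t)\ge e^{-C_1}\bar M$ there.

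Put $l=e^{-C_1}/(2C_1)$ and $\nu=N\lceil1/l\rceil+1$. Some $N+1$ of the nodes, say $t_0<\dots<t_N$, lie in an interval of length $l$. Write $H=\max_j|h(t_j)|$ and $P=t_0t_1\cdots t_N$. The separation of the nodes implies

$$|t_j-t_{j'}|\ge(\gamma/2)\max(t_j,t_{j'})\qquad(j\ne j'). \tag{4.4}$$

Choose $i\le N$ with $|h^{(i)}(t_0)|=M(t_0)$. Since $|h^{(i+1)}|\le C_1\bar M$, we have $|h^{(i)}|\ge e^{-C_1}\bar M/2$ on $[t_0,t_N]$. The mean value theorem for divided differences, together with (4.4) and $t_j\le1$, gives

$$\frac{e^{-C_1}\bar M}{2\,N!}\le\big|h[t_0,\dots,t_i]\big|\le\sum_{j\le i}\frac{H}{\prod_{j'\le i,\,j'\ne j}|t_j-t_{j'}|}\le\frac{(N+1)(2/\gamma)^NH}{P}.$$

Hence $\bar MP\le C\gamma^{-N}H$.

Finally, interpolate $h$ at $t_0,\dots,t_N$ and evaluate at zero. By (4.4), each Lagrange weight has modulus at most $(2/\gamma)^N$. The remainder is at most $C_1\bar MP/(N+1)!$. Therefore $|h(0)|\le C_0\gamma^{-N}H$. ∎

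We put

$$e_k=d_k/\|d_k\|,\qquad p_k=\|R_ke_k\|,\qquad \ell_k=\max\big(0,\ \log(\det B_k/\det B_k^\#)\big).$$

Since $p_k^2\|d_k\|^2=-g_k^Td_k$, we have

$$p_k^2\|d_k\|\le\|g_k\|. \tag{4.5}$$

We call a run of the algorithm *regular* if it is infinite, all $B_k$ and $B_k^\#$ are positive definite, and for some $c>0$

$$\alpha_k\ge c\min(1,p_k^2),\qquad \sum_{k\le K}\ell_k=o(K\log K). \tag{4.6}$$

**Lemma 2.** With Rule D every run either stops at a stationary point or is regular. With Rules R and C the same holds with probability one.

*Proof.* Let $V$ be the space of polynomials of degree at most $2n$ in the entries of $f(x)$ and $J(x)$. Substituting $1$ or $\hat\beta_k(x)$ for $\beta_k(x)$ in (3.5) gives two members of $V$, whatever $L_k$ and $f_k$ may be. Both equal $\det B_k$ at $x_k$, and at each point $\varphi_k$ equals one of them.

Suppose that $B_k$ is positive definite. For $0<\tau\le1/C_0$ define

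$$E_\tau=\{\alpha>0:\ x_k+\alpha d_k\in\Omega,\ \varphi_k(x_k+\alpha d_k)<\tau\det B_k\},\qquad \gamma=(C_0\tau)^{1/N}.$$

By Lemma 1, a subset of $E_\tau$ whose elements differ pairwise by factors of at least $1+\gamma$ has fewer than $2\nu$ elements. Every point of $E_\tau$ is within a factor $1+\gamma$ of a point of a maximal such subset. Hence

$$\int_{E_\tau}\frac{d\alpha}{\alpha}\le4\nu(C_0\tau)^{1/N}. \tag{4.7}$$

The gradient is Lipschitz continuous on a convex neighborhood of $\Omega$. By (4.5) and Taylor's theorem, there is therefore $c_1>0$ such that (3.6) holds for all $0<\alpha\le c_1p_k^2$. Thus Rules R and C terminate with $\alpha_k\ge\frac12\min(1,c_1p_k^2)$.

Rule D terminates as well, because $\varphi_k(x_k+\alpha d_k)\to\det B_k$ as $\alpha\to0$. Once $\delta_k\le1/C_0$, the case $\gamma=1$ above shows that fewer than $2\nu$ trial steps satisfy (3.6) and violate (3.7). This gives the first part of (4.6), after decreasing $c$ to cover finitely many early iterations. The second part follows from $\ell_k\le\log(1/\delta_k)$ and (3.1).

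For Rule R, we condition on the past. The trial step $2^{-i}\xi_k$ lies in $[2^{-i-1},2^{-i}]$, and its density with respect to $d\alpha/\alpha$ is at most $1/\delta_k$. The probability that any trial step belongs to $E_\tau$ is thus at most $1/\delta_k$ times (4.7). With $C_2=4\nu C_0^{1/N}$ we obtain

$$\Pr(\ell_k>t\mid\text{past})\le(C_2/\delta_k)e^{-t/N}\qquad(t\ge0), \tag{4.8}$$

the bound being trivial when $e^{-t}>1/C_0$. It also holds for Rule C, since an accepted unit step has $\ell_k\le\log(1/\delta_k)$. In particular $\ell_k<\infty$ almost surely. By induction, all the matrices are almost surely positive definite.

Let $Y_k=\max(0,\ \ell_k/N-\log(C_2/\delta_k))$, with $Y_k=0$ after termination. By (4.8), $\Pr(Y_k>t\mid\text{past})\le e^{-t}$, so $\mathbb E(e^{Y_k/2}\mid\text{past})\le2$. Markov's inequality gives

$$\Pr\Big(\sum_{k\le K}Y_k>2K\Big)\le(2/e)^K.$$

The Borel–Cantelli lemma and (3.1) now yield the second part of (4.6). ∎

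The rest of the analysis is deterministic, and constants may depend on the run.

**Lemma 3.** Consider a regular run. Suppose that $\mu\in(0,1]$ and

$$s_k^Tz_k\ge\mu\|s_k\|^2,\qquad \Delta_k\ge\mu\|s_k\|^2\qquad(k\le K). \tag{4.9}$$

Then

$$1+\sum_{k\le K}\frac{\Delta_k}{\|g_k\|^2}\ge\mu^{9/7}K^{1/7-o(1)}, \tag{4.10}$$

where the term $o(1)$ tends to zero as $K\to\infty$ and does not depend on $\mu$.

*Proof.* All constants in this proof are independent of $\mu$ and $K$. Put

$$u_k=\frac{(\Delta_k/\mu)^{1/2}}{\|g_k\|},\qquad b_k=\frac{\|B_ke_k\|}{p_k},\qquad p_k^\#=\|R_k^\#e_k\|,\qquad b_k^\#=\frac{\|B_k^\#e_k\|}{p_k^\#}.$$

We first consider one iteration and omit its index. The Cauchy–Schwarz inequality gives $p^\#\le b^\#$. From $\|g\|=pb\|d\|$, $\Delta\ge\sigma\alpha p^2\|d\|^2$ and (4.6), we get

$$\min(1,p)\le Cub. \tag{4.11}$$

Write $R^\#=\beta R+E$ with $E=J_{k+1}-\beta J_k$. Since $F$ decreases, $|\beta|\le1$. Moreover $1-\beta\le\|f_{k+1}-f_k\|/\|f_k\|$ and $\|g_k\|\le C\|f_k\|\le C$. Hence (4.9) gives

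$$(1-\beta)+\|E\|_F\le C\|s\|/\|g\|\le Cu. \tag{4.12}$$

We claim that

$$p^\#\le Cu\,(1+b^\#)^2(1+\|R\|)^{1/2}. \tag{4.13}$$

If the right side of (4.12) exceeds $1/2$, the claim follows from $p^\#\le b^\#$. Otherwise $\beta\ge1/2$ and $\|E\|\le1/2$. Put $a=(1+b^\#)(1+\|R\|)^{1/2}$. The identities

$$R^\#e=\beta Re+Ee,\qquad \beta^2Be=B^\#e-E^TR^\#e-\beta R^TEe$$

give

$$p^\#\le p+\|E\|,\qquad pb\le C(p^\#a+ua^2). \tag{4.14}$$

If $p\le1$, then $p^2\le Cupb$ by (4.11). Thus $(p^\#)^2\le C(uap^\#+u^2a^2)$, which implies $p^\#\le Cua$. If $p>1$, then $p^\#\le2p$, and (4.11) and (4.14) give $1\le Cub\le C(ua+u^2a^2)$. Thus $ua\ge c$, and $p^\#\le b^\#\le Cuab^\#$. This proves (4.13).

Now let $W=1/\mu+\sum_{k\le K}u_k^2$, so that the left side of (4.10) is $\mu W$. We may assume $W\le K$, since otherwise (4.10) is clear. Taking traces in (2.4) and using (4.1), (4.9) and (4.12), we find

$$\|R_{k+1}\|_F^2+(b_k^\#)^2\le(\|R_k\|_F+Cu_k)^2+C/\mu.$$

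Let $T=\max_{k\le K+1}\|R_k\|_F$. Since $\sum_{k\le K}u_k\le(KW)^{1/2}$, summation gives $T^2\le C(KW+T(KW)^{1/2})$. Consequently

$$T^2\le CKW,\qquad \sum_{k\le K}(b_k^\#)^2\le CKW. \tag{4.15}$$

Let $G$ be the geometric mean of $(p_k^\#)^2$ over $k\le K$. By (4.13), (4.15) and the arithmetic–geometric mean inequality,

$$G\le C\cdot\frac WK\cdot W^2\cdot(KW)^{1/2}=CW^{7/2}K^{-1/2}.$$

On the other hand, (2.5) gives $(p_k^\#)^2\ge\mu e^{-\ell_k}\det B_k/\det B_{k+1}$, and $\det B_{K+1}\le T^{2n}\le(CK^2)^n$. Hence (4.6) yields $G\ge\mu K^{-o(1)}$. Comparing the two bounds, we obtain $W\ge\mu^{2/7}K^{1/7-o(1)}$. ∎

We call $x^*$ a *nondegenerate minimizer* if $\nabla F(x^*)=0$ and $\nabla^2F(x^*)$ is positive definite.

**Theorem 4.** Suppose that (A1) and (A2) hold, and use any of (S0), (S1) and (S2). With Rule D, and with probability one for Rules R and C, the algorithm is well defined and every $d_k$ is a descent direction. The run either stops at a stationary point or has the following properties.

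(a) In case (N), $\min_{k\le K}\|g_k\|\le K^{-1/24}$ for all large $K$. In particular, $\liminf\|g_k\|=0$.

(b) In case (U), let $x^*$ be the minimizer of $F$ in $D$. In case (N), suppose that the run has an accumulation point $x^*$ which is a nondegenerate minimizer. Then $x_k\to x^*$, and for all large $k$

$$z_k=\bar z_k,\qquad \|x_k-x^*\|\le\exp(-k^{1/8}). \tag{4.16}$$

*Proof.* By Lemma 2 it suffices to consider a regular run.

(a) Let $\varepsilon=\min(1,\min_{k\le K}\|g_k\|)$. By (3.4) and (3.6), condition (4.9) holds with $\mu=\min(1,\eta)\varepsilon$. The left side of (4.10) is at most $1+F_1/\varepsilon^2$. Hence $\varepsilon^{23/7}\le K^{-1/7+o(1)}$, which proves (a).

(b) Write $F^*=F(x^*)$. In case (N) we first show that $x_k\to x^*$. Choose a closed ball $\mathcal B\subset D$ about $x^*$ on which $\nabla^2F\succeq\mu_0I$, with $\mu_0>0$, and $\|\nabla F\|\le1$. The values $F_k$ decrease to $F^*$. For $x_k\in\mathcal B$ we therefore have

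$$\eta\|g_k\|\,\|s_k\|^2\le\Delta_k\le F_k-F^*\le\|g_k\|^2/(2\mu_0),$$

so $\|s_k\|^2\le C\|x_k-x^*\|$. For small $a>0$, the iterates thus cannot leave the neighborhood $\{x\in\mathcal B:F(x)<F^*+a\}$ after entering it. Hence $x_k\to x^*$ and $\eta_k\to0$. By (4.1), for large $k$ we have $s_k^T\bar z_k\ge\mu_0\|s_k\|^2/2$, and so $z_k=\bar z_k$.

In both cases, the late iterates lie in a convex set that contains $x^*$ and on which $\nabla^2F\succeq\mu_0I$ for some $\mu_0>0$. There $F_{k+1}\le F_k$ implies $-g_k^Ts_k\ge\mu_0\|s_k\|^2/2$, so $\Delta_k\ge\sigma\mu_0\|s_k\|^2/2$. Thus (4.9) holds for all $k$ with one fixed $\mu>0$. Also $\|g_k\|^2\ge2\mu_0(F_k-F^*)$ for large $k$, and hence

$$F_{k+1}-F^*\le(F_k-F^*)\exp\big(-2\mu_0\Delta_k/\|g_k\|^2\big).$$

Lemma 3 and $F_k-F^*\ge\mu_0\|x_k-x^*\|^2/2$ give (4.16). ∎

**Remark.** The proofs above remain valid if (3.6) is supplemented by any test that is passed whenever $\|\alpha d_k\|\le c\|g_k\|$. Indeed, (4.5) preserves the lower bound on $\alpha_k$, and (4.8) accounts for all trial steps at once. One such test is $f(x_k+\alpha d_k)^Tf_k\ge0$, under which (S1) coincides with the absolute-value sizing of [14]. For uniformly convex $F$, another is $s^T\bar z\ge\frac12s^Ty$ at the trial point, by (4.1). It allows the vector (3.3) in case (U). With these two tests, case (U) of Theorem 4 covers exactly the sized update recommended in [14].

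## 5. Superlinear Convergence

In this section we consider a regular run that converges to a nondegenerate minimizer $x^*$. By the proof of Theorem 4, it satisfies (4.16). Put

$$r_k=\|x_k-x^*\|,\qquad \tau_k=\|x_k+d_k-x^*\|/r_k.$$

The usual proofs of the Dennis–Moré condition [6] do not apply directly, because $B_k^{-1}$ may be unbounded. Instead we show that a poor direction forces a small Rayleigh quotient at the present step or the next. The determinant allows this to happen only rarely.

**Lemma 5.** Suppose that $f(x^*)\ne0$, or that $\beta_k=1$ for all large $k$. Then $\{B_k\}$ is bounded, and $\tau_k\le k^{-1/20}$ on a set of density one. Moreover, either $\lambda_{\min}(B_k)\to0$, or $\{B_k^{-1}\}$ is bounded and $\tau_k\to0$.

*Proof.* An affine change of variables preserves (2.1)–(2.5) and the numbers $\ell_k$, and it changes norms by bounded factors. We may thus work in coordinates with $x^*=0$ and $\nabla^2F(x^*)=I$.

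The numbers $\varepsilon_k=\|x_k\|+\|x_{k+1}\|$ are summable by (4.16). Both $y_k$ and $z_k$ equal $s_k+O(\varepsilon_k\|s_k\|)$. The hypothesis gives $1-\beta_k=O(\varepsilon_k)$, and therefore

$$\|B_k^\#-B_k\|_F\le C\varepsilon_k(1+\|B_k\|_F). \tag{5.1}$$

For one iteration write

$$A=B_k^\#,\qquad e=e_k,\qquad q_k=e^TAe,\qquad v_k=(I-A)e,\qquad \omega_k=v_k^TAv_k/q_k,$$

and let $A'=A-Aee^TA/q_k$. Then $0\preceq A'\preceq A$, $A'e=0$, and

$$B_{k+1}=A'+ee^T+O(\varepsilon_k). \tag{5.2}$$

With $h_i=e^TA^ie/q_k$, we have $\omega_k=h_3-2h_2+1$ and $h_3\ge h_2^2$. Expansion gives the following identity, of the kind used by Griewank and Toint [9]:

$$\|A'+ee^T-I\|_F^2=\|A-I\|_F^2-\omega_k-(h_3-h_2^2).$$

For $a_k=\|B_k-I\|_F$ it follows that $a_{k+1}\le(1+C\varepsilon_k)a_k+C\varepsilon_k$, so $\{B_k\}$ is bounded. The identity then gives $\omega_k\le a_k^2-a_{k+1}^2+C\varepsilon_k$. Hence the numbers $\omega_k'=\omega_k+\varepsilon_k+\varepsilon_{k+1}$ are summable.

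Next we prove

$$\|v_k\|^4q_k^2q_{k+1}\le C\omega_k'. \tag{5.3}$$

Write $v_k=w+(1-q_k)e$, where $w=q_ke-Ae$ is orthogonal to $e$. Since $w^TA'w=v_k^TA'v_k\le q_k\omega_k$, (5.2) gives $w^TB_{k+1}w\le C\omega_k'$. Also

$$g_{k+1}=-B_kd_k+y_k=\|d_k\|\big(-Ae+\alpha_ke+O(\varepsilon_k)\big).$$

Thus $\|g_{k+1}\|\le C\|d_k\|$ and $w^Tg_{k+1}=\|d_k\|(\|w\|^2+O(\varepsilon_k))$. We apply the Cauchy–Schwarz inequality to $w^Tg_{k+1}=-w^TB_{k+1}d_{k+1}$ and use (4.5), obtaining

$$p_{k+1}^2(w^Tg_{k+1})^2\le(w^TB_{k+1}w)\|g_{k+1}\|^2\le C\omega_k'\|d_k\|^2.$$

As $q_{k+1}=p_{k+1}^2+O(\varepsilon_{k+1})$, this yields $q_{k+1}\|w\|^4\le C\omega_k'$. Finally,

$$|1-q_k|\,q_k^{1/2}=\|A^{1/2}(v_k-w)\|\le(q_k\omega_k)^{1/2}+C\|w\|.$$

Hence $\|v_k\|q_k^{1/2}\le C(\omega_k^{1/2}+\|w\|)$, and (5.3) follows.

By (2.5), $q_k\ge ce^{-\ell_k}\det B_k/\det B_{k+1}$. Since $\{B_k\}$ is bounded, (4.6) gives

$$\sum_{k\le K+1}\log(C/q_k)=o(K\log K),$$

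where $C$ is chosen so that all terms are nonnegative. Only $o(K)$ of these $q_k$ can therefore be smaller than $K^{-1/12}$. Only $O(K^{1/2})$ of the $\omega_k'$ can exceed $K^{-1/2}$. By (5.3), $\|v_k\|\le CK^{-1/16}$ for all but $o(K)$ indices $k\le K$.

From $B_kd_k=-g_k$ and $g_k=x_k+O(\|x_k\|^2)$, we have $\tau_k\le C(\|v_k\|+\varepsilon_k)$ whenever the right side is small. In view of (4.16), this proves the density assertion.

For the last assertion, note that $A'+ee^T$ has the eigenvector $e$ with eigenvalue one. For $u$ orthogonal to $e$,

$$u^TA'u=\min_t(u+te)^TA(u+te)\ge\lambda_{\min}(A)\|u\|^2.$$

By (5.1) and (5.2), the numbers $\rho_k=\min(1,\lambda_{\min}(B_k))$ satisfy $\rho_{k+1}\ge\rho_k-C\varepsilon_k$, so they converge. If the limit is positive, the $q_k$ are bounded away from zero. Then (5.3) gives $v_k\to0$, and hence $\tau_k\to0$. ∎

**Theorem 6.** Suppose that (A1) and (A2) hold and that a regular run converges to a nondegenerate minimizer $x^*$. Suppose also that $f(x^*)\ne0$ or that (S0) is used.

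(a) With Rule R or C, $r_{k+1}/r_k\to0$ along a set of density one, and $r_k^{1/k}\to0$. Thus the convergence is R-superlinear.

(b) With any of the three rules, the convergence is Q-superlinear unless $\lambda_{\min}(B_k)\to0$.

*Proof.* Consider a set of indices along which $\tau_k\to0$, and trial steps $\alpha\in[1-\delta_k,1]$. Along this set,

$$x_k+\alpha d_k-x^*=o(r_k),\qquad F(x_k+\alpha d_k)-F_k=\big(\tfrac12+o(1)\big)g_k^Td_k,$$

and $-g_k^Td_k\ge c\|d_k\|^2$. Since $\sigma<1/2$ and $\eta_k\to0$, these trial steps eventually satisfy (3.6). Rules R and C then accept such a step, and $r_{k+1}/r_k\to0$ along the set.

Lemma 5 now gives the first claim of (a). The ratios $(F_{k+1}-F(x^*))/(F_k-F(x^*))$ are at most one, and they tend to zero on a set of density one. Their geometric means therefore tend to zero. Since $F_k-F(x^*)$ is comparable to $r_k^2$, we get $r_k^{1/k}\to0$.

In (b), Lemma 5 gives $\tau_k\to0$, which settles Rules R and C. The matrices $B_k$ and $B_k^{-1}$ are bounded, $d_k\to0$, and $\beta_k(x_k+d_k)\to1$. Hence $\varphi_k(x_k+d_k)/\det B_k\to1$, and Rule D eventually accepts the unit step. ∎

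We turn to zero residuals, for which sizing was designed.

**Theorem 7.** Suppose that (A1) holds and $\eta>0$. Use the vector (3.3), the option (S2), and Rule D or C. If a regular run converges to a nondegenerate minimizer with $f(x^*)=0$, then eventually $\alpha_k=1$, and

$$r_{k+1}\le r_k^{\,2-o(1)}.$$

*Proof.* The matrix $J(x^*)$ has rank $n$, and $\|f(x)\|$ is comparable to $\|x-x^*\|$ near $x^*$. Call iteration $k$ *sized* if $\|\hat\beta_k(x_{k+1})L_k\|\le\delta_k$. We use two observations, both for large $k$.

First, at a sized iteration we have $B_k^\#=J_{k+1}^TJ_{k+1}+O(\|\beta_kL_k\|)$. By (3.3) and (4.16), $z_k=J_{k+1}^TJ_{k+1}s_k+O(r_{k+1}\|s_k\|)$. Thus (2.3) gives

$$\|L_{k+1}\|\le C(\|\beta_kL_k\|+r_{k+1}). \tag{5.4}$$

Second, $|\hat\beta_k(x_k+d_k)|\le C_3\tau_k$ when $\tau_k\le1$, for a constant $C_3$. Suppose that $L_k$ lies in a fixed bounded set, that $\tau_k$ is small, and that $C_3\tau_k\|L_k\|\le\delta_k$. Then the unit step satisfies (3.6), as in the proof of Theorem 6. It also satisfies (3.7), since $\varphi_k(x_k+d_k)$ is close to $\det\nabla^2F(x^*)$ and $\delta_k\to0$. Hence $\alpha_k=1$ and the iteration is sized.

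Assume that only finitely many iterations are sized. By Lemma 5, $\{L_k\}$ is bounded and $\tau_k\le k^{-1/20}$ infinitely often. Since $k^{-1/20}=o(\delta_k)$, the second observation gives a contradiction.

So let $k$ be a sufficiently late sized iteration. By (5.4) and (4.16), $\|L_{k+1}\|\le C\delta_k$. Whenever $\|L_j\|$ and $r_j$ are small, (2.1) gives

$$\tau_j\le C(\|L_j\|+r_j). \tag{5.5}$$

Thus $\tau_{k+1}\le C\delta_k$, and $C_3\tau_{k+1}\|L_{k+1}\|\le C\delta_k^2\le\delta_{k+1}$ by (3.1). By induction, all later iterations are sized and have unit steps, and $r_{k+1}/r_k\to0$.

Now $|\beta_k|\le Cr_{k+1}/r_k$. By (5.4), the quantity $1+\|L_k\|/r_k$ grows by at most a constant factor per iteration, and (5.5) gives $r_{k+1}\le C^kr_k^2$. Superlinear convergence implies $k=o(\log(1/r_k))$, so $C^k=r_k^{-o(1)}$. ∎

## 6. Examples

The following examples show the role of the assumptions. Let $x=(t,w)$, $D=(-3,3)\times(-2,2)$, $x_1=(2,0)$, $\eta=0$ and

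$$f(t,w)=\big(t,\ \kappa\chi(t)w,\ 1+w^2\big)^T,$$

where $\chi\in C^\infty(\mathbb R)$. For small $\kappa>0$ we have $\nabla^2F\succeq I/2$ on $D$. The level set is compact, and the minimizer is the origin. On the axis $w=0$,

$$\nabla F=(t,0)^T,\qquad J^TJ=\operatorname{diag}(1,\kappa^2\chi(t)^2).$$

For steps along this axis, both (3.2) and (3.3) equal $s_k$. If $L_1=0$, the iterates therefore stay on the axis, and $L_k=0$ for all $k$.

**Example 1 (analyticity is needed).** Let $\chi$ vanish for $t\le1$ and be positive for $t>1$, and let $L_1=0$. Then $B_k$ is positive definite only if $t_k>1$. No choice of steplengths keeps (2.1) nonsingular and gives $\liminf\|g_k\|=0$. Thus Theorem 4 is false for $C^\infty$ residuals.

**Example 2 (the factorized form is needed).** Let $\chi(t)=t$, and consider an additive approximation $J_k^TJ_k+A_k$ with $A_1=\operatorname{diag}(0,-\kappa^2)$. It is positive definite at $x_1$, and it satisfies the secant equation for every step along the axis. The structured BFGS update [5] and the unsized update of [4] therefore leave $A_k$ unchanged. The approximation is $\operatorname{diag}(1,\kappa^2(t_k^2-1))$, so no line search gives both positive definiteness and convergence. A factor, in contrast, can step over a singular point and keep full rank.

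**Example 3 (plain bisection can break down).** Let $\chi(t)=t-1$, and let the only nonzero entry of $L_1$ be $\sqrt2-1$ in position $(1,1)$. Then $d_1=(-1,0)^T$, and the unit step satisfies Armijo's condition. It leads to the nonstationary point $(1,0)$, where $B_2$ is singular.

**Example 4 (the matrices can tend to singularity).** Let $\chi(t)=t$ and $L_1=0$, so that $B_k=\operatorname{diag}(1,\kappa^2t_k^2)$. Rule D always rejects the unit step and converges only linearly. The exception in Theorem 6(b) is thus necessary for that rule. Rule R gives $t_{k+1}=(1-\xi_k)t_k$, which is superlinear.

## 7. Concluding Remarks

For analytic residuals, the factorized BFGS update admits the global convergence theory for which it was proposed. On uniformly convex problems with the secant vector (3.2), an arbitrarily small random perturbation of Armijo's rule is enough. For general problems satisfying (A1), one version combines all our conclusions: Rule C with (3.3), (S2) and $\eta>0$. With probability one, it stops at or accumulates at a stationary point. If it accumulates at a nondegenerate minimizer, it converges to that point R-superlinearly, and with Q-order at least two when the residual there is zero.

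Some questions remain. Without convexity, we have not shown that every accumulation point is stationary. For (S1) at a zero residual, we have proved convergence with the rate (4.16), but not superlinear convergence. The DFP-type update of [14] is not covered. Finally, the exponents in Theorem 4 have not been optimized, and the constants of Lemma 1 are not explicit.
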